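# Dynamic String-Averaging from Arbitrary Starting Points: Lower Bounds and Undecidability

Claude

*Autonomous unpublished manuscript*

A theorem of Zaslavski brings a dynamic string-averaging method close to the solution set in a number of iterations that does not depend on the starting point $x_0$. It assumes that, at regular intervals, every string passes through a bounded set. We ask how far this assumption can be weakened when the solution set is bounded and the sets are boundedly regular. If it is dropped, $O(\log\|x_0\|)$ extra iterations suffice. For projections onto rational polyhedra under a periodic control with rational weights, either the convergence is uniform in $x_0$ or this logarithm is necessary. Our main results show that no algorithm can tell which case holds, even for cyclic projections onto three polyhedral cones whose dimension is part of the input. If the strings and weights may be chosen freely, the existence of a uniformly convergent method is undecidable for three linear subspaces in one fixed dimension. For two polyhedra we give an explicit criterion.

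## 1 Preliminaries and the Main Results

Let $X$ be a real Hilbert space. We write $d(x,C)$ for the distance from $x$ to a set $C$ and $B(0,R)$ for the closed ball of radius $R$ about the origin. Let $\bar c\in(0,1)$. For $i=1,\dots,m$, let $P_i:X\to X$ satisfy $P_i(X)=\mathrm{Fix}(P_i)=:C_i$ and

$$\|z-x\|^2\ge\|z-P_i(x)\|^2+\bar c\|x-P_i(x)\|^2,\qquad x\in X,\ z\in C_i. \tag{1.1}$$

The sets $C_i$ are closed and convex. Except in Theorem 7, $P_i$ will be the metric projection onto $C_i$.

We assume that $F=\bigcap_iC_i$ is nonempty and bounded, and that the family is *boundedly regular* [3]: if $\{y_k\}$ is bounded and $\max_i d(y_k,C_i)\to0$, then $d(y_k,F)\to0$. In $\mathbb R^d$ bounded regularity is automatic.

A *string* is a nonempty sequence $t=(t_1,\dots,t_{p(t)})$ of indices from $\{1,\dots,m\}$. Put $P[t]=P_{t_{p(t)}}\cdots P_{t_1}$. A *control* is a sequence $\{(\Omega_i,w_i)\}_{i\ge1}$, where $\Omega_i$ is a finite set of strings and the weights $w_i(t)$, $t\in\Omega_i$, sum to one. We require that, for some $\Delta>0$ and some natural numbers $\bar q,\bar N$,

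$$p(t)\le\bar q,\qquad w_i(t)\ge\Delta\qquad(i\ge1,\ t\in\Omega_i),$$

and that every index occurs in a string of any $\bar N$ consecutive sets $\Omega_i$. Set

$$T_i=\sum_{t\in\Omega_i}w_i(t)P[t].$$

A sequence $\{x_i\}_{i\ge0}$ is a *trajectory with errors* $\{\delta_i\}$ if for all $i\ge1$ and $t\in\Omega_i$ there are points $y^{(t)}_j$ with

$$y_0^{(t)}=x_{i-1},\qquad\|y_j^{(t)}-P_{t_j}(y_{j-1}^{(t)})\|\le\delta_i,\qquad\Big\|x_i-\sum_{t\in\Omega_i}w_i(t)y^{(t)}_{p(t)}\Big\|\le\delta_i. \tag{1.2}$$

The trajectory is *exact* if $x_i=T_i(x_{i-1})$ for all $i$. We study the following property of a control.

**(U)** For each $\epsilon>0$ and each positive sequence $\delta_i\to0$ there is $k_1$ such that every trajectory with errors $\{\delta_i\}$, from any $x_0\in X$, satisfies $d(x_i,F)\le\epsilon$ for all $i\ge k_1$.

Theorem 2.14 of [17] derives (U) from a hypothesis labelled (P6) there. It requires that among any $\bar N$ consecutive iterations there be one in which every string contains the index of a bounded set.

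This hypothesis is not necessary. Take three lines in the plane spanned by unit vectors with mutual inner products $-1/2$. Then $P[(1,2,3,1)]=-P_1/8$, so

$$\tfrac19P[(1)]+\tfrac89P[(1,2,3,1)]=0. \tag{1.3}$$

Repeating this step gives (U), although every set is unbounded and no single $P[t]$ vanishes. One may therefore look for a checkable condition that is both necessary and sufficient. We show that there is none, even for cones with $F=\{0\}$ and the fixed error bound

$$\|x\|\le3\max_i d(x,C_i),\qquad x\in X. \tag{1.4}$$

A subspace or polyhedron is *rational* if it is given by linear relations with rational coefficients. A set is *nonrecursive* if no algorithm decides membership in it.

**Theorem 1.** *There are a dimension $d$, a nonrecursive set $E\subset\mathbb N$, and an algorithm that assigns to each $\nu\in\mathbb N$ three rational linear subspaces $C_1,C_2,C_3\subset\mathbb R^d$ satisfying (1.4), such that the following assertions hold.*

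*(i) If $\nu\in E$, then $P[t]=0$ for some string $t$ containing all three indices, and the control that repeats $t$ has property (U).*

*(ii) If $\nu\notin E$, then there are a unit vector $e$ and numbers $c,\alpha\in(0,1)$ such that, for every control and every $R>0$, the exact trajectory from $x_0=Re$ satisfies*

$$d(x_k,F)\ge c\,\alpha^{k\bar q}R,\qquad k\ge0.$$

*In particular, no control has property (U).*

*(iii) For every computable function $b:\mathbb N\to\mathbb N$ there is $\nu\in E$ such that, for every control, boundedness of $T_k\cdots T_1(X)$ implies $k\bar q>b(\nu)$.*

Thus it is undecidable whether some control has property (U). It is also undecidable whether some product of three given orthogonal projections, with repetitions allowed, is zero. The dimension $d$ is large, and we do not try to minimize it.

For rational subspaces and a given periodic control with rational weights, (U) reduces to nilpotency of a matrix, which can be checked. This changes when one subspace is replaced by an orthant. For a continuous positively homogeneous map $T:\mathbb R^d\to\mathbb R^d$ put

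$$\|T\|=\max_{\|x\|\le1}\|T(x)\|,\qquad\varrho(T)=\lim_{k\to\infty}\|T^k\|^{1/k}=\inf_k\|T^k\|^{1/k}.$$

The last equality follows from submultiplicativity. We call $T$ *nilpotent* if $T^k=0$ for some $k$.

A Turing machine is *mortal* if it halts from every configuration, with arbitrary state and arbitrary contents of its two-way infinite tape. Hooper [7] proved that mortality is undecidable.

**Theorem 2.** *There is an algorithm that assigns to each Turing machine a number $n$ and two rational subspaces $C_1,C_2\subset\mathbb R^{6n}$ with the following properties. Let $C_3=\mathbb R^n_+\times\{0\}$ and $T=P_3P_2P_1$. Then (1.4) holds, and:*

*(i) if the machine is mortal, then $T$ is nilpotent and the control that repeats $(1,2,3)$ has property (U);*

*(ii) otherwise $\|T^k\|\ge9^{-k}$ for all $k$, and (U) fails for this control.*

With more sets the gap can be widened, and every set can be a half-space. The method is then the relaxation method for linear inequalities [1, 13], with cyclic order and relaxation parameter one.

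**Theorem 3.** *Consider finite systems of homogeneous rational linear inequalities whose only solution is $0$. Let $T=P_m\cdots P_1$ be one sweep of projections onto the corresponding half-spaces.*

*(i) For each rational $\lambda\in(0,1)$, an algorithm assigns such a system to each Turing machine, so that $T$ is nilpotent if the machine is mortal and $\varrho(T)\ge\lambda$ otherwise.*

*(ii) There is one such system for which the set of rational starting points from which the method reaches $0$ in finitely many steps is nonrecursive.*

By (i), no algorithm computes the worst-case rate $\varrho(T)\in[0,1]$ of all such systems within a fixed error smaller than $1/2$. For two subspaces, by contrast, the exact rate is given by an angle [8].

The proofs occupy Sects. 2–4. Section 5 contains the logarithmic upper bound. Section 6 contains general lower bounds and the criterion for two polyhedra, which shows that the number three in Theorems 1 and 2 is minimal.

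The closest predecessors of Theorem 1 are the undecidability of zero products of integer matrices [14] and of Kraus operators [6], and of the existence of a common invariant cone [15]. These results do not treat orthogonal projections. Products of orthogonal projections are closed under transposition, so a step of a simulated computation comes with its adjoint. We must also exclude cancellations such as (1.3). We handle both difficulties by adapting Mihailova's fiber product [11] to groups generated by positive definite matrices. The use of tensor squares to express sums of squares is standard; see [5].

The closest predecessor of Theorems 2 and 3 is [4], where Hooper's theorem is applied to saturated linear and piecewise affine systems. From that work we take this strategy and the idea of a variable that amplifies coding errors. The coding of tapes goes back to [12, 16], and factorizations of matrices into orthogonal projections were studied in [9]. We know of no earlier undecidability result for projection methods.

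## 2 Auxiliary Results

Metric projections are nonexpansive, so (1.2) gives

$$\|x_{n+k}-T_{n+k}\cdots T_{n+1}(x_n)\|\le(\bar q+1)(\delta_{n+1}+\dots+\delta_{n+k}). \tag{2.1}$$

Suppose that the sets are cones and $F=\{0\}$. By (2.1), a constant control whose operator is nilpotent has property (U). Conversely, if a control has property (U), then $T_k\cdots T_1(X)$ is bounded for some $k$, and homogeneity gives $T_k\cdots T_1=0$. The assertions about (U) in Theorems 1 and 2 therefore follow from the other assertions.

**Lemma 4.** *Given a symmetric positive definite rational $n\times n$ matrix $Q$, one can compute a rational $4n\times n$ matrix $D$ with $D^\top D=Q$.*

*Proof.* Completing squares writes $\langle x,Qx\rangle$ as a combination of $n$ squares of rational linear forms with positive rational coefficients. By Lagrange's theorem each coefficient is a sum of four rational squares. □

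**Lemma 5.** *There are symmetric positive definite matrices $Q_1,\dots,Q_s\in GL_n(\mathbb Z)$, a vector $v\in\mathbb Z^n$ and a computable sequence $u_\nu\in\mathbb Z^n$ with the following properties. If $\Gamma$ is the group generated by the $Q_k$, then*

$$\langle v,Av\rangle\ge1,\qquad\langle u_\nu,Au_\nu\rangle\ge1,\qquad\langle u_\nu,Av\rangle\ge0\qquad(A\in\Gamma), \tag{2.2}$$

*and the set $E=\{\nu:\langle u_\nu,Av\rangle=0\text{ for some }A\in\Gamma\}$ is nonrecursive.*

*Proof.* We use two facts from [10, Chap. IV]. The factors of an amalgamated free product embed in it. Also, by the Novikov–Boone theorem, there is a group

$$G=\langle g_1,\dots,g_p\mid r_1,\dots,r_l\rangle$$

with unsolvable word problem. Let $\omega_1,\omega_2,\dots$ be an effective list of all words in the $g_i^{\pm1}$.

*Passage to involutions.* Let $\Phi$ be the free product of $2p+1$ groups of order two, with generators $\theta_0,\dots,\theta_{2p}$. Read words in the $g_i$ as elements of $\Phi$ by substituting $g_i=\theta_{2i-1}\theta_{2i}$. Let $\mathcal R$ be the normal closure of $r_1,\dots,r_l$ in $\Phi$.

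Then $\Phi/\mathcal R=G'*\langle\theta_0\rangle$. Here $G'$ arises from $G$ by amalgamating, for each $i$, a finite or infinite dihedral group along its rotation subgroup $\langle g_i\rangle$. Hence $G$ embeds in $G'$. No nontrivial element of $G'$ commutes with $\theta_0$ in the free product. Putting $c_\nu=\omega_\nu\theta_0\omega_\nu^{-1}\theta_0$, we obtain

$$\omega_\nu=1\text{ in }G\iff\omega_\nu\in\mathcal R\iff c_\nu\in\mathcal R. \tag{2.3}$$

Let $\Sigma\subset\Phi\times\Phi$ be the finite set of involutions

$$(\theta_k,\theta_k),\qquad(\theta_k,r_j\theta_kr_j^{-1})\qquad(0\le k\le2p,\ 1\le j\le l).$$

Let $H$ be the group they generate, and put $\mathcal N=\{y:(1,y)\in H\}$. Since $H$ contains the diagonal, $\mathcal N$ is normal in $\Phi$. The two components of each generator agree modulo $\mathcal R$, so $\mathcal N\subset\mathcal R$.

Moreover, $\theta_kr_j\theta_kr_j^{-1}\in\mathcal N$ for all $j,k$. Thus every $r_j$, and hence every element of $\mathcal R$, is central modulo $\mathcal N$. Together with (2.3), this shows that

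$$\omega_\nu=1\text{ in }G\iff c_\nu\in\mathcal N.$$

Let $H_+$ be generated by the elements $\sigma\cdot(\theta_0,\theta_0)$, $\sigma\in\Sigma$. It consists of the products of an even number of elements of $\Sigma$. Any product with first component $1$ has an even number of factors, because word length modulo two is well defined on $\Phi$. Using once more that $H$ contains the diagonal, we conclude that

$$\omega_\nu=1\text{ in }G\iff y=xc_\nu\text{ for some }(x,y)\in H_+. \tag{2.4}$$

*Passage to positive definite matrices.* Let

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad S=\begin{pmatrix}1&3\\0&1\end{pmatrix},$$

and send $\theta_k$ to $\pm S^kJS^{-k}\in PSL_2(\mathbb Z)$. On the projective line this element acts by $\xi\mapsto3k-1/(\xi-3k)$. It maps the complement of $[3k-1,3k+1]$ into that interval. These intervals are disjoint, so every nonempty reduced word moves $\infty$. We have thus embedded $\Phi$ in $PSL_2(\mathbb Z)$. Composing with $\pm A\mapsto A\otimes A$ gives a faithful representation $\pi:\Phi\to GL_4(\mathbb Z)$.

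For $A\in SL_2(\mathbb Z)$ we have $AJA^{-1}J=-AA^\top$. Hence $\pi(\theta\theta_0)$ is symmetric positive definite whenever $\theta$ is conjugate to one of the $\theta_k$.

Let $Y\cong\mathbb R^{32}$ be the space of pairs of real $4\times4$ matrices. For $h=(x,y)\in H_+$ define

$$B_h(U,V)=(\pi(x)U,\pi(y)V),\qquad A_h=(B_h\otimes B_h)\oplus I_2.$$

Then $h\mapsto A_h$ is a representation by integer matrices. The images of the chosen generators of $H_+$ are symmetric positive definite; call them $Q_1,\dots,Q_s$.

Put $a=(I,I)\in Y$. Let $b_1,\dots,b_{16}\in Y$ be the integer vectors that represent the entries of the linear map $(U,V)\mapsto V-U\pi(c_\nu)$. Set

$$v=(a\otimes a,1,0),\qquad u_\nu=\Big(\sum_kb_k\otimes b_k,0,1\Big).$$

Then

$$\langle v,A_hv\rangle=1+\langle a,B_ha\rangle^2,\qquad\langle u_\nu,A_hu_\nu\rangle=1+\sum_{j,k}\langle b_j,B_hb_k\rangle^2,$$

$$\langle u_\nu,A_hv\rangle=\sum_k\langle b_k,B_ha\rangle^2.$$

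This proves (2.2). The last sum vanishes exactly when $y=xc_\nu$. By (2.4), $E=\{\nu:\omega_\nu=1\text{ in }G\}$, which is nonrecursive. □

Below, positive parts $y_+$, maxima and minima of vectors are taken coordinatewise, and $\mathbf 1=(1,1,1)$.

**Lemma 6.** *Given a Turing machine and a rational $\tau\in(0,1)$, one can compute a rational square matrix $A$ with $\|A\|\le1$ such that $h(y)=(Ay)_+$ has the following properties.*

*(a) If the machine is mortal, then $h$ is nilpotent. Otherwise $\varrho(h)\ge\tau$.*

*(b) From a configuration with finitely many nonblank cells one can compute a rational vector whose $h$-orbit reaches $0$ if and only if the machine halts from that configuration.*

*Proof. Coding of configurations.* We may assume that the machine has at least one instruction. Name its states by distinct rationals in $[0,1]$ and its symbols by $1,\dots,b$. Put $\beta=2b+2$ and $I_a=[2a/\beta,(2a+1)/\beta]$. These intervals are disjoint.

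Code a sequence of symbols $a_1,a_2,\dots$ by $\sum_i2a_i\beta^{-i}\in I_{a_1}$. Code a configuration by $(\sigma,\xi,\eta)\in[0,1]^3$. Here $\sigma$ is the state, $\xi$ codes the cells to the left of the head, read outward, and $\eta$ codes the scanned cell and those to its right.

Consider the disjoint boxes $Z_j=\{\sigma\}\times I_{a_-}\times I_a$ for which the machine has an instruction at $(\sigma,a)$, and let $Z$ be their union. If the instruction writes $a'$ and enters state $\sigma'$, define $g$ on this box by

$$\Big(\sigma',\ \frac{\xi+2a'}\beta,\ \beta\eta-2a\Big)\qquad\text{or}\qquad\Big(\sigma',\ \beta\xi-2a_-,\ \frac{2a_-+\eta}\beta+\frac{2a'-2a}{\beta^2}\Big),$$

according as the head moves right or left. Then $g:Z\to[0,1]^3$ performs one step of the machine on codes.

Every $\xi\in[0,1]$ can also be decoded. As long as $\xi$ lies in some $I_a$, record $a$ and replace $\xi$ by $\beta\xi-2a$. If this process stops, pad the sequence with blanks. The decoding of $(\xi+2a)/\beta$ is $a$ followed by the decoding of $\xi$. Hence decoding carries $g$ to the step of the machine at every point of $Z$. It follows that the machine is not mortal exactly when some $g$-orbit stays in $Z$ forever.

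*A homogeneous map.* Call a map a *network* if it is a composition of rational linear maps and maps $y\mapsto y_+$. The identities $y=y_+-(-y)_+$ and $\max(y,z)=y+(z-y)_+$ show that networks are closed under forming tuples, sums, maxima and minima.

Homogenize the inequalities defining $Z_j$ with an extra variable $s$. Let $\varphi_j(x,s)\ge0$ be the sum of their violations, and put $\varphi=\min_j\varphi_j$. Then $\varphi(x,1)=0$ exactly on $Z$. Let $g_j(x,s)$ be the homogenization of the affine formula for $g$ on $Z_j$, and put

$$\hat g=\max_j(g_j-\Lambda\varphi_j\mathbf 1).$$

The boxes are disjoint, compact and rational. We can therefore compute an integer $\Lambda$ so large that the $j$th term is nonpositive on $Z_l\times\{1\}$ for all $l\ne j$. Then $\hat g(x,1)=g(x)$ on $Z$.

Define a network $f:\mathbb R^5\to\mathbb R^5$ by $f(x,s,z)=(x',s',z')$, where

$$z'=\big(2\min(z,s)-s-\varphi(x,s)\big)_+,\qquad s'=\min(s_+,2z'),\qquad x'=\min\big(\hat g(x,s)_+,s'\mathbf 1\big).$$

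Its range lies in the cone $K=\{0\le x\le s\mathbf 1,\ 0\le z\le s\}$, and

$$f(x,1,1)=(g(x),1,1),\qquad x\in Z. \tag{2.5}$$

An orbit $(x_j,s_j,z_j)$ in $K$ has nonincreasing $s_j$ and satisfies the following two properties.

(P1) If $s_{j+1}<s_j$, then the orbit is at $0$ at time $j+2$.

Indeed, in this case $s_{j+1}=2z_{j+1}$, which gives $z_{j+2}=0$.

(P2) If $s_j=1$ for all $j$, then $x_j\in Z$ and $x_{j+1}=g(x_j)$ for all $j$.

Indeed, in this case $z_{j+1}\ge1/2$, so

$$1-z_{j+1}=2(1-z_j)+\varphi(x_j,1).$$

Since $0\le1-z_j\le1$ for all $j$, this forces $z_j=1$ and $\varphi(x_j,1)=0$.

Suppose that $f$ is not nilpotent. By (P1) and homogeneity, for each $k$ the set of points of $K$ with $s_0=\dots=s_k=1$ is nonempty. These sets are compact and nested, so they have a common point. By (P2), the machine is not mortal. Conversely, if it is not mortal, (2.5) gives an orbit with $s_j\equiv1$.

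The same facts show that, for the code $x$ of a configuration, the orbit of $(x,1,1)$ reaches $0$ exactly when the machine halts. The code is rational if only finitely many cells are nonblank.

*Reduction to one layer.* Since $f\ge0$, we can write $cf=f_r\circ\dots\circ f_1$ with a rational $c>0$ and $f_j(y)=(A_jy)_+$. Here $A_j:Y_{j-1}\to Y_j$ is rational, $\|A_j\|\le1$ and $Y_0=Y_r=\mathbb R^5$. Appending layers with $A_j=I$ does not change $c$, so we may assume that $c\ge\tau^r$.

Let $A$ act on $Y_0\oplus\dots\oplus Y_{r-1}$ by sending each block cyclically to the next through the corresponding $A_j$. Then $\|A\|\le1$, the blocks evolve independently under $h$, and $h^r=cf$ on $Y_0$. If $f^k=0$, then $h^{(k+1)r}=0$. An $f$-orbit with $s_j\equiv1$ gives a vector $y$ with $\|h^{jr}(y)\|\ge\tau^{jr}$ for all $j$. This proves (a). For (b), place $(x,1,1)$ in $Y_0$. □

## 3 Proof of Theorem 1

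Take the objects of Lemma 5 and write $u=u_\nu$. Repeating some of the $Q_k$, we may assume that $L=2s+2$ is divisible by $3$.

*The subspaces.* Consider a cycle with vertices $0,\dots,L-1$. Attach the space $V_0=\mathbb R$ to vertex $0$ and a copy $V_j$ of $\mathbb R^n$ to every other vertex $j$. Put $G_j=I$ for odd $j$ and $G_{2k}=Q_k$ for $1\le k\le s$. On $V=\bigoplus_jV_j$ define quadratic forms

$$\Psi_0(y)=y_0^2+\sum_{j=1}^{L-1}\langle y_j,G_jy_j\rangle,$$

$$\Psi(y)=\Psi_0(y)+2\alpha\Big(y_0\langle v,y_1\rangle+\sum_{j=1}^{L-2}\langle y_j,G_{j+1}y_{j+1}\rangle+y_0\langle u,y_{L-1}\rangle\Big).$$

Compute a rational $\alpha\in(0,1)$ so small that $\frac12\Psi_0\le\Psi\le\frac32\Psi_0$. Give $V$ the inner product of $\Psi$, and set

$$C_i=\bigoplus_{j\equiv i\ (\mathrm{mod}\ 3)}V_j,\qquad i=1,2,3.$$

The squared $\Psi_0$-distances from $y$ to these three subspaces add up to $2\Psi_0(y)$. Therefore

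$$\max_i d(y,C_i)^2\ge\tfrac13\Psi_0(y)\ge\tfrac29\Psi(y),$$

and (1.4) holds in $V$.

By Lemma 4, $V$ has a rational isometric embedding in $\mathbb R^d$, where $d=4\dim V$ does not depend on $\nu$. All three projections vanish on $V^\perp$, and (1.4) extends to $\mathbb R^d$ by the Pythagorean theorem. It is thus enough to work in $V$.

*Strings as walks.* Distinct blocks are orthogonal unless they are adjacent on the cycle. If $j\equiv i\pmod3$, then $P_i$ is the identity on $V_j$. Otherwise exactly one neighbor of $j$ is congruent to $i$, and $P_i$ maps $V_j$ into that block. From the definition of $\Psi$, this map is $\alpha$ times the following *label*.

| Move | Label |
|---|---|
| $j\to j+1$, $\ 1\le j\le L-2$ | $I$ |
| $2k\to2k-1$, $\ 1\le k\le s$ | $Q_k$ |
| $2k+1\to2k$, $\ 1\le k\le s$ | $Q_k^{-1}$ |
| $0\to1$ and $1\to0$ | $v$ and $v^\top$ |
| $0\to L-1$ and $L-1\to0$ | $u$ and $u^\top$ |

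The label of a walk is the composition of the labels of its moves. A string $t$ carries each block along a walk of some length $\ell\le p(t)$, and $P[t]$ acts on that block as $\alpha^\ell$ times the label. Every walk arises in this way from some string.

A walk that avoids $0$ has its label in $\Gamma$. Among such walks, a monotone passage between odd vertices has label $I$. The detours

$$2k-1\to2k\to2k-1,\qquad2k+1\to2k\to2k+1$$

have labels $Q_k$ and $Q_k^{-1}$. Hence every element of $\Gamma$ labels a walk from $1$ to $L-1$ that avoids $0$.

*Assertion (i).* Let $\nu\in E$. Then some closed walk from $0$ has label $\langle u,Av\rangle=0$. Consequently each block is annihilated by some string, which first takes it to $0$ and then follows this walk.

Suppose that a string annihilates $V_0,\dots,V_{j-1}$. It maps $V_j$ into a single block, so it can be extended to annihilate $V_j$ too. By induction we get $P[t]=0$ for some $t$. Appending $(1,2,3)$ ensures that all indices occur.

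*Assertion (ii).* A closed walk from $0$ splits into excursions between consecutive visits to $0$. Each excursion has a label $\langle a,Ab\rangle$ with $a,b\in\{u,v\}$ and $A\in\Gamma$. The group $\Gamma$ is closed under transposition. By (2.2), every closed walk from $0$ therefore has a nonnegative integer label, and this label is at least $1$ if $\nu\notin E$.

Define a linear functional $\psi$ on $V$ as follows. On $V_0$ it is the identity, and on $V_j$ it is the label of the walk $j\to j-1\to\dots\to0$. Let $e=1\in V_0$. For every string $t$, the number $\psi(P[t]e)$ is $\alpha^\ell$ times the label of a closed walk from $0$, where $\ell\le p(t)$. Hence

$$\psi(P[t]e)\ge0,\qquad\text{and}\qquad\psi(P[t]e)\ge\alpha^{p(t)}\ \text{ if }\nu\notin E. \tag{3.1}$$

By linearity, $T_k\cdots T_1$ is a convex combination of operators $P[t]$ with $p(t)\le k\bar q$. If $\nu\notin E$ and $x_0=Re$, it follows that $\psi(x_k)\ge\alpha^{k\bar q}R$. This gives (ii) with $c=(1+\|\psi\|)^{-1}$.

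*Assertion (iii).* If $T_k\cdots T_1(X)$ is bounded, then $T_k\cdots T_1=0$. By (3.1), some string with $p(t)\le k\bar q$ then satisfies $\psi(P[t]e)=0$.

Suppose that (iii) fails for a computable function $b$. Then $\nu\in E$ if and only if $\psi(P[t]e)=0$ for some string of length at most $b(\nu)$. This is a finite computation with rational numbers, which contradicts the nonrecursiveness of $E$. □

## 4 Proofs of Theorems 2 and 3

Let $B$ be a rational $n\times n$ matrix with $\|B\|<1$. Lemma 4 gives $D$ with $D^\top D=I-B^\top B$. The maps

$$Uy=(By,Dy),\qquad Vy=(y,0) \tag{4.1}$$

are rational isometries from $\mathbb R^n$ to $\mathbb R^{5n}$, and $V^\top U=B$. Both proofs take place in $X=\mathbb R^n\times\mathbb R^{5n}$.

*Proof of Theorem 2.* Apply Lemma 6 with $\tau=17/18$. Put $W=\frac2{17}A$ and $B=(25W-I)/4$, so that $\|B\|\le67/68$. Define

$$C_1=\{(y,2Uy):y\in\mathbb R^n\},\qquad C_2=\{(y,2Vy):y\in\mathbb R^n\}.$$

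We have $P_1(y,0)=\frac15(y,2Uy)$, and the first component of $P_2(a,b)$ is $\frac15(a+2V^\top b)$. The first component of $P_2P_1(y,0)$ is therefore $\frac1{25}(I+4B)y=Wy$. Hence

$$T(y,0)=\big((Wy)_+,0\big)=\tfrac2{17}\big(h(y),0\big).$$

Also $T(X)\subset\mathbb R^n\times\{0\}$. By Lemma 6, $T$ is nilpotent if the machine is mortal. Otherwise $\varrho(T)\ge\frac2{17}\cdot\frac{17}{18}=\frac19$, and so $\|T^k\|\ge9^{-k}$ for all $k$.

It remains to check (1.4). Let $x=(a,b)$ and $r=\max_i d(x,C_i)$. The sets $C_3$ and $C_2$ give $\|b\|\le r$ and $\|b-2Va\|\le\sqrt5\,r$. Thus $\|a\|\le2r$ and $\|x\|\le3r$. □

*Proof of Theorem 3.* Choose a rational $\tau\in(0,1)$ with $\tau^4\ge\lambda$. Apply Lemma 6, and take $B=\tau A$ in (4.1). Choose rational points $(c_j,s_j)$, $j=0,\dots,N$, on the unit circle, running from $(1,0)$ to $(0,1)$ so finely that

$$\kappa=\prod_{j=0}^{N-1}(c_jc_{j+1}+s_js_{j+1})\ge\tau.$$

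Let $L_j(U)=\{(c_jy,s_jUy):y\in\mathbb R^n\}$, and define $L_j(V)$ in the same way. Let $T$ project successively onto

$$L_1(U),\dots,L_N(U),\quad L_N(V),\dots,L_0(V),\quad\mathbb R^n_+\times\{0\}.$$

These sets meet only at $0$. The first group of projections sends $(y,0)$ to $(0,\kappa Uy)$. The next projection gives $(0,\kappa VBy)$, and the rest give

$$T(y,0)=\kappa^2\tau\,\big(h(y),0\big).$$

Thus $T$ is nilpotent for a mortal machine, and $\varrho(T)\ge\tau^4\ge\lambda$ otherwise.

The orthogonal complement of a rational subspace has a rational orthogonal basis. The projection onto the subspace is therefore a product of projections onto rational hyperplanes. Each of these is the product of the projections onto two opposite half-spaces. Likewise, the projection onto $\mathbb R^n_+\times\{0\}$ is a product of projections onto coordinate half-spaces. So $T$ is one sweep for a system of the required kind, which proves (i).

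For (ii), use a fixed machine with an undecidable halting problem and apply Lemma 6(b). A trajectory that reaches $0$ during a sweep stays there, so it suffices to look at the ends of sweeps. □

## 5 A Convergence Result

We return to a Hilbert space and to general mappings as in (1.1). The next result shows that the logarithmic delay in Theorems 1(ii) and 2(ii) has the largest possible order.

**Theorem 7.** *Assume that $P_i(X)=\mathrm{Fix}(P_i)$, that (1.1) holds, that $F$ is nonempty and bounded, and that the family is boundedly regular. Fix $\Delta,\bar q,\bar N$. Then there is $\kappa>0$ with the following property. For each $\epsilon>0$ and each positive sequence $\delta_i\to0$ there is $k_1$ such that, for every control with these parameters, every trajectory with errors $\{\delta_i\}$ satisfies*

$$d(x_i,F)\le\epsilon\qquad\text{for all }i\ge k_1+\kappa\log(1+\|x_0\|).$$

*Proof.* Let $a>0$. By bounded regularity there is $\gamma\in(0,1]$ such that $\max_s d(y,C_s)\ge\gamma a$ whenever $d(y,F)=a$. Apply this on the segment joining a point $x$ to its nearest point in $F$. Convexity of the distance functions gives

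$$\max_s d(x,C_s)\ge\gamma\,d(x,F)\qquad\text{if }d(x,F)\ge a. \tag{5.1}$$

Put

$$L=\bar N(\bar q+1),\qquad\eta_a=\frac{\bar c\Delta\gamma^2}{32L^3},\qquad\beta_a=\Big(1-\frac{\bar c\Delta\gamma^2}{8L^2}\Big)^{1/2}.$$

Consider iterations $n+1,\dots,n+\bar N$, with errors at most $\delta$. Let $z$ be the point of $F$ nearest to $x_n$, and put $D=\|x_n-z\|$. By (1.1) and (1.2), every point $y$ computed in these iterations satisfies

$$\|y-z\|\le D+L\delta. \tag{5.2}$$

The same bound holds for the exact images and averages in (1.2). We claim that

$$D\ge a\ \text{ and }\ \delta\le\eta_aD\quad\Longrightarrow\quad d(x_{n+\bar N},F)\le\beta_aD. \tag{5.3}$$

Under these assumptions the bound in (5.2) is at most $2D$. Each error therefore adds at most $4D\delta$ to the squared distance from $z$. Let $\mu$ be the largest value of $\|y-P_s(y)\|$ over all evaluations $P_s(y)$ made in these iterations. By (1.1) and convexity of the squared norm,

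$$\|x_{n+\bar N}-z\|^2\le D^2-\bar c\Delta\mu^2+4LD\delta. \tag{5.4}$$

Every index $s$ is used, and the corresponding point $P_s(y)\in C_s$ lies within $L(\mu+\delta)$ of $x_n$. By (5.1),

$$\mu\ge\gamma D/L-\delta\ge\gamma D/(2L).$$

Substituting this in (5.4) proves (5.3).

Put $d_j=d(x_{j\bar N},F)$, $r=\sup_i\delta_i$ and $R_0=\max(1,r/\eta_1)+Lr$. Relations (5.2) and (5.3), with $a=1$, give

$$d_{j+1}\le\max(\beta_1d_j,R_0).$$

Hence $d_j\le R_0$ for all $j\ge\log(1+d_0)/\log(1/\beta_1)$.

Now take $a=\epsilon/3$. After an index that depends only on $a$ and $\{\delta_i\}$, all errors are at most $\eta_aa\le a/L$. From then on

$$d_{j+1}\le\max(\beta_ad_j,2a).$$

Once both estimates apply, a further number of iterations independent of $x_0$ makes $d_j\le2a$ permanently. By (5.2), the intermediate iterates are within $3a=\epsilon$ of $F$. Since $d_0\le\|x_0\|+d(0,F)$, the assertion holds with $\kappa=\bar N/\log(1/\beta_1)$. □

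**Corollary 8.** *Under the assumptions of Theorem 7, let the $P_i$ be metric projections. A control has property (U) if and only if $T_k\cdots T_1(X)$ is bounded for some $k$.*

*Proof.* For necessity, apply (U) to exact trajectories. For sufficiency, (2.1) bounds $x_k$ independently of $x_0$, and Theorem 7 applies from iteration $k$ onward. □

## 6 Asymptotic Behavior of Exact Iterates

Let $X=\mathbb R^d$, let the $P_i$ be metric projections, and let $F$ be nonempty and bounded. Fix $\epsilon>0$ and a control. Denote by $\mathcal T(R)$ the least $k$ such that $d(x_k,F)\le\epsilon$ for all exact trajectories with $x_0\in B(0,R)$. The distance to $F$ does not increase along an exact trajectory. By Corollary 8, $\mathcal T$ is bounded exactly when (U) holds, and by Theorem 7 we always have $\mathcal T(R)=O(\log R)$.

**Theorem 9.** *Let the control be periodic with rational weights, and suppose that (U) fails.*

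*(i) If the sets are rational polyhedra, then $\mathcal T(R)\ge c\log R$ for some $c>0$ and all large $R$.*

*(ii) If the sets are semialgebraic with rational coefficients, then $\mathcal T(R)\ge c\log\log R$ for some $c>0$ and all large $R$.*

*Proof.* Let $T$ be the map of one period. Choose an integer $b$ such that $\|y\|_\infty\ge b$ implies $d(y,F)>\epsilon$. By Corollary 8, for every $k\ge1$ there is $x$ with

$$\|T^k(x)\|_\infty\ge b. \tag{6.1}$$

It suffices to find such an $x$ of norm at most $\exp(O(k))$ in case (i), and at most $\exp\exp(O(k))$ in case (ii).

(i) The projection onto a rational polyhedron is given by rational affine maps on finitely many rational polyhedra that cover $X$. The same is then true of $T$. Take a solution of (6.1). Fix the pieces visited by $x,\dots,T^{k-1}(x)$, and a coordinate and sign that witness (6.1).

These choices define a nonempty polyhedron of solutions in $\mathbb R^d$. After clearing denominators, its inequalities have integer coefficients of size $\exp(O(k))$. A minimal face is the solution set of a subsystem taken with equalities. Since $d$ is fixed, Cramer's rule gives a point of that face of norm $\exp(O(k))$.

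(ii) We use the following weak form of the bound in [2]. Let a nonempty subset of $\mathbb R^n$ be defined by sign conditions on $s$ integer polynomials, of degree at most $D\ge2$ and with coefficients of at most $\ell$ bits. Then it contains a point of norm at most $2^{s\ell D^{an}}$, where $a$ is an absolute constant.

By the Tarski–Seidenberg theorem, the graph of $T$ has a fixed quantifier-free description over $\mathbb Q$. The set

$$\{(y_0,\dots,y_k):\ y_{j+1}=T(y_j)\text{ for }j<k,\ \ \|y_k\|_\infty\ge b\}$$

is nonempty. Its description has $n,s=O(k)$ and $D,\ell=O(1)$, so the required estimate follows. □

*Remark 10.* The order in (ii) is attained. Let $C_1=\{(\xi,\eta):\eta\ge\xi^2\}$, let $C_2$ be the horizontal axis, and let $T=P_2P_1$. Then $T(\xi,0)=(\xi',0)$, where $\xi'+2(\xi')^3=\xi$. Thus $T$ maps the axis onto itself, and (U) fails. Since $|\xi'|\le|\xi|^{1/3}$, we have $\mathcal T(R)=O(\log\log R)$.

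Assertion (ii) does not extend to arbitrary convex sets. If $\xi^2$ is replaced by $\cosh\xi-1$, then $\xi=\xi'+(\cosh\xi'-1)\sinh\xi'$, and $|\xi'|\le\log|\xi|$ for large $|\xi|$. In this case $\mathcal T$ is unbounded but $\mathcal T(R)=o(\log\log R)$.

**Theorem 11.** *Let $m=2$, and let $C_1,C_2\subset\mathbb R^d$ be polyhedra with nonempty bounded intersection and recession cones $K_1,K_2$. If*

$$\langle u,v\rangle\le0\qquad\text{for all }u\in K_1,\ v\in K_2, \tag{6.2}$$

*then the control that repeats $(1,2)$ has property (U). Otherwise, for every control there is $c>0$ such that $\mathcal T(R)\ge c\log R$ for all large $R$.*

*Proof.* Let $\Pi_i$ be the projection onto $K_i$. Since $C_i$ is the sum of $K_i$ and a polytope, $C_i/r$ tends to $K_i$ in the Hausdorff distance as $r\to\infty$. Hence $P_i(rx)/r\to\Pi_i(x)$.

The map $P_i$ is continuous and has finitely many affine pieces $y\mapsto A_jy+b_j$. On each piece, the derivative of $P_i(rx)/r$ with respect to $r$ is $-b_j/r^2$. Integrating over $[1,\infty)$ gives a constant $b$ with

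$$\|P_i(x)-\Pi_i(x)\|\le b,\qquad x\in X,\ i=1,2. \tag{6.3}$$

If (6.2) holds, then $\Pi_2\Pi_1=0$. By (6.3) the set $P_2P_1(X)$ is bounded, and Corollary 8 applies.

Suppose that (6.2) fails. Choose unit vectors $u\in K_1$ and $v\in K_2$ that maximize $\gamma=\langle u,v\rangle$. Then $\gamma>0$, and $\gamma<1$ because $F$ is bounded. For $y\in K_1$,

$$\|v-y\|^2\ge1-2\gamma\|y\|+\|y\|^2\ge1-\gamma^2=\|v-\gamma u\|^2.$$

Thus $\Pi_1(v)=\gamma u$, so $v-\gamma u$ is orthogonal to $u$ and lies in the polar cone of $K_1$. This and the symmetric statement give, for $\alpha,\beta\ge0$,

$$\Pi_1(\alpha u+\beta v)=(\alpha+\gamma\beta)u,\qquad\Pi_2(\alpha u+\beta v)=(\gamma\alpha+\beta)v.$$

Both projections preserve the cone spanned by $u,v$ and retain at least the fraction $\gamma$ of $\alpha+\beta$. Moreover, $\|\alpha u+\beta v\|\ge(\alpha+\beta)/2$. Under any control, the $k$th iterate for $K_1,K_2$ from $Ru$ therefore has norm at least $\gamma^{k\bar q}R/2$. By (6.3) and nonexpansiveness, the corresponding iterate for $C_1,C_2$ satisfies

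$$\|x_k\|\ge\tfrac12\gamma^{k\bar q}R-k\bar qb.$$

Since $F$ is bounded, the lower bound follows. □

For rational polyhedra, (6.2) can be checked on finite sets of generators of $K_1$ and $K_2$. The existence of a control with property (U) is thus decidable for two rational polyhedra and, by Theorem 1, undecidable for three.
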